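# A Short Proof of the Accuracy Certificate Theorem for Cutting Plane Algorithms

Claude

*Autonomous unpublished manuscript*

Nemirovski, Onn, and Rothblum showed that any cutting plane algorithm can be made to output accuracy certificates whose residuals decay with the volume of its localizers. We give a short elementary proof of their theorem, for the same algorithm and with all of its estimates. The estimates come from three substitutions into one inequality, and the proof needs no polar sets, duality theorem, or John ellipsoid. It also improves the final bound by a factor of order $D/r$, where $D$ is the diameter of the initial localizer and $r$ is the inradius of the feasible set.

*Key words:* accuracy certificates; cutting plane algorithms; ellipsoid method; problems with convex structure

*MSC subject classification:* Primary: 90C25; secondary: 52A40, 52B55

## 1. Introduction.

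Suppose that a convex function $F$ is to be minimized over a *solid* $X\subset\mathbb R^n$, that is, a compact convex set with interior points, and that $X$ lies in a known solid $Q_1$. An algorithm queries points $x^1,\dots,x^\tau$ and receives vectors $e_1,\dots,e_\tau$ of two kinds:

- If $x^t\in\operatorname{int}X$, step $t$ is *productive*, and $e_t$ is a subgradient of $F$ at $x^t$.
- Otherwise $e_t$ is a *separator*: $e_t\ne0$, and $\langle e_t,x-x^t\rangle\le0$ for all $x\in X$.

Write $I_\tau$ for the set of productive steps and $P_\tau$ for the record of the run. A *certificate* for $P_\tau$ is a vector $\xi\in\mathbb R^\tau_+$ with $\sum_{t\in I_\tau}\xi_t=1$. Its *residual* is

$$\epsilon_{\rm cert}(\xi\mid P_\tau,Q_1)=\max_{x\in Q_1}\sum_{t=1}^\tau\xi_t\langle e_t,x^t-x\rangle,\tag{1}$$

which we abbreviate to $\epsilon_{\rm cert}(\xi)$. The residual bounds the error of the point $\hat x=\sum_{t\in I_\tau}\xi_tx^t$, because for every $x\in X$,

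$$F(\hat x)-F(x)\le\sum_{t\in I_\tau}\xi_t\langle e_t,x^t-x\rangle\le\epsilon_{\rm cert}(\xi).$$

These notions are due to Nemirovski, Onn, and Rothblum [8], who also apply them to monotone variational inequalities, saddle points, and convex Nash equilibria. Their main result [8, Theorem 4.1] bounds the residual of a certificate computed by passing backward through the cuts of an arbitrary cutting plane algorithm. That theorem is our subject.

The backward computation yields multipliers $\nu_t\ge0$ such that $\sum_t\nu_t\langle e_t,x^t-x\rangle\le2$ on $Q_1$. Dividing them by $d_\tau=\sum_{t\in I_\tau}\nu_t$ gives a certificate with residual at most $2/d_\tau$. The justification in [8] has four parts:

(a) John's theorem supplies a direction in which the last localizer is thin.

(b) The multipliers are found by lifting the localizers to $\mathbb R^{n+1}$ and computing polars. This requires proving that a sum of two closed convex sets is closed.

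(c) A differently weighted sum, $D_\tau=\sum_{t\in I_\tau}\nu_t\|e_t\|_2$, is bounded from below.

(d) A separate argument, which moves each point of $Q_1$ a suitable distance toward the center of a ball inscribed in $X$, bounds the residual in terms of $D_\tau$.

Our main observation is that *$d_\tau$ itself can be bounded from below, in one step*. The weighted cuts confine the last localizer to a strip much narrower than $X$. Separators remove no point of $X$, so the productive cuts must account for the whole difference in width, and this forces their total weight to be large. Part (d) disappears, and the statements about $D_\tau$ become by-products on which the final bound does not depend. We also replace (a) and (b) by direct arguments of a few lines each.

**Example.** The passage through $D_\tau$ loses accuracy as well as length. Run the ellipsoid algorithm from a ball of radius $R$, let $X$ have inradius $r$, and suppose that $\langle e_t,x-x^t\rangle\le V$ for all productive $t$ and all $x\in X$. Put $q=\exp\{-\tau/(2n(n+1))\}$. The residual bound in [8] is $32(R/r)^2qV$, while the proof below gives $4(R/r)qV$ for the same certificate. Each bound applies once its coefficient of $V$ is at most one.

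A reader may wonder whether the work has only been moved elsewhere. Beyond linear algebra, the general case uses one outside fact, the formula for the volume of a simplex. The specialization to the ellipsoid algorithm also uses Hadamard's inequality and that algorithm's classical volume ratio. No result of [8] is used in the proofs.

A reader may also ask what is inherited. The algorithm, the bound $2/d_\tau$, and the idea of evaluating the cuts on an inscribed ball all come from [8]. The closest later treatment known to us is that of Rodomanov and Nesterov [9]. They already describe the backward pass without polars, using one Lagrange multiplier per cut [9, §5], and we adopt this viewpoint. Their analysis still normalizes by a norm-weighted sum and returns to the residual through a version of (d) [9, Lemma 2.5]. Gladin et al. [5] treat polyhedral localizers, retaining the lifting and parts (c) and (d). Other certificate constructions, specific to ellipsoid-type methods, appear in Burrell and Todd [2], Dadush et al. [3], and [9]. For a recent application of the theorem with its original constants, see Halbey et al. [7]. To our knowledge, the direct estimate of $d_\tau$ and the resulting improvement of the theorem are new.

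Section 2 describes the algorithms, §3 states and discusses the theorem, and §4 contains the proofs.

## 2. Cutting plane algorithms with certificates.

For a solid $Q\subset\mathbb R^n$, let $D(Q)$ be its Euclidean diameter and $\rho(Q)$ the radius of a Euclidean ball of the same volume. Its width along a vector $h$ is

$$\operatorname{wid}_Q(h)=\max_{x\in Q}\langle h,x\rangle-\min_{x\in Q}\langle h,x\rangle .$$

### 2.1. The generic scheme.

The data are a solid $X$, given by a separation oracle, and a vector field $\Phi\colon\operatorname{int}X\to\mathbb R^n$. The field is arbitrary; in particular, it need not be monotone.

**Algorithm 2.1** (cf. [8, Algorithm 4.1]). Start with a solid $Q_1\supseteq X$ and a point $x^1\in\operatorname{int}Q_1$. For $t=1,2,\dots$:

(i) If $x^t\notin\operatorname{int}X$, let $e_t$ be a separator. If $x^t\in\operatorname{int}X$ (a productive step), let $e_t=\Phi(x^t)$. If $e_t=0$, call the step *terminal* and stop.

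(ii) Put $\ell_t(x)=\langle e_t,x-x^t\rangle$. Select a solid $Q_{t+1}$, the next *localizer*, such that

$$Q_{t+1}\supseteq\{x\in Q_t:\ \ell_t(x)\le0\},\tag{2}$$

and select $x^{t+1}\in\operatorname{int}Q_{t+1}$.

**2.1.1. A special case: The ellipsoid algorithm.** Here $n\ge2$ and $Q_1$ is a ball of radius $R$. Each $x^t$ is the center of $Q_t$, and $Q_{t+1}$ is the ellipsoid of least volume satisfying (2). It is classical [6, Chapter 3] that every step multiplies the volume by

$$\Big(1-\frac1{n+1}\Big)\Big(1+\frac1{n^2-1}\Big)^{(n-1)/2}\le\exp\Big\{-\frac1{2(n+1)}\Big\}.$$

Hence

$$\rho(Q_{\tau+1})\le R\exp\Big\{-\frac{\tau}{2n(n+1)}\Big\}.\tag{3}$$

This is the rate in [8, (23)]. The parenthetical reminder of it inside [8, Theorem 4.1] has $n-1$ in place of $n+1$, a misprint that does not affect the conclusions stated there.

### 2.2. Constructing the certificates: Two elementary facts.

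The first fact provides a multiplier for one cut. It is Lagrange duality for a single affine constraint, and its proof is the comparison of ratios familiar from the Hahn–Banach theorem.

**PROPOSITION 2.1.** *Let $a$ and $\ell$ be affine functions and $Q$ a convex set on which $\ell$ takes a negative value. If $a\le0$ on $\{x\in Q:\ell(x)\le0\}$, then $a-\lambda\ell\le0$ on $Q$ for some $\lambda\ge0$.*

The second fact provides a thin direction. Inequalities between width and volume are classical; see Firey [4]. The greedy construction we use follows an idea of Betke and Henk [1].

**PROPOSITION 2.2.** *For every solid $Q\subset\mathbb R^n$ there is a vector $h$ such that*

$$\operatorname{wid}_Q(h)\le1,\qquad\|h\|_2\ge\frac1{2\chi\rho(Q)}\tag{4}$$

*with $\chi=2n$. It can be found with $2n$ linear optimizations over $Q$. If $Q$ is an ellipsoid, (4) can be achieved with $\chi=1$.*

### 2.3. Constructing the certificates: The backward pass.

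**Algorithm 2.2** (cf. [8, Algorithm 4.2]). If $\tau$ is terminal, put $\xi_\tau=1$ and $\xi_t=0$ for $t<\tau$. Otherwise:

(i) Choose $h$ satisfying (4) for $Q=Q_{\tau+1}$, with $0<\chi\le4n$ ($\chi=1$ for the ellipsoid algorithm). Put $g(x)=\langle h,x-x^{\tau+1}\rangle$, so that $|g|\le1$ on $Q_{\tau+1}$.

(ii) Start from $a_{\tau+1}=g-1$. For $t=\tau,\dots,1$, choose $\lambda_t\ge0$ such that $a_t:=a_{t+1}-\lambda_t\ell_t$ is nonpositive on $Q_t$. Repeat the pass starting from $-g-1$, and call the new multipliers $\mu_t$. The outcome is

$$g\le1+\sum_{t=1}^\tau\lambda_t\ell_t\qquad\text{and}\qquad-g\le1+\sum_{t=1}^\tau\mu_t\ell_t\qquad\text{on }Q_1.\tag{5}$$

(iii) Put $\nu_t=\lambda_t+\mu_t$ and $d_\tau=\sum_{t\in I_\tau}\nu_t$. If $d_\tau>0$, output $\xi=\nu/d_\tau$. If $d_\tau=0$, then $\xi$ is undefined.

Rule (i) can be carried out by Proposition 2.2. Each step of rule (ii) can be carried out by Proposition 2.1. Indeed, $a_{t+1}\le0$ on $\{x\in Q_t:\ell_t(x)\le0\}$ by (2), and $\ell_t$ takes a negative value on $Q_t$ because $x^t\in\operatorname{int}Q_t$ and $e_t\ne0$.

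The theorem involves two further quantities, both taken to be zero when $I_\tau=\varnothing$:

$$D_\tau=\sum_{t\in I_\tau}\nu_t\|e_t\|_2,\qquad W_\tau=\max_{t\in I_\tau}\max_{x\in X}\ell_t(x).\tag{6}$$

**REMARK.** This is exactly the algorithm of [8] in different notation. There one works with the polars of the sets $Q_t^+=\{(sx,s):0\le s\le1,\ x\in Q_t\}$. By definition, $(b,\beta)$ lies in the polar of $Q_t^+$ if and only if $\langle b,x\rangle+\beta\le1$ on $Q_t$. Reading vectors as affine functions therefore turns relations (28) of [8] into (5). Our analysis uses only (4) and (5), so it covers every admissible choice of $h$, $\lambda$, and $\mu$.

## 3. The main result.

Parts (i)–(iii) below make up [8, Theorem 4.1], with (7)–(14) corresponding to (29)–(36) there. Part (iv) is the improvement. We write

$$\operatorname{Var}_X(\Phi)=\sup\{\langle\Phi(x),y-x\rangle:\ x\in\operatorname{int}X,\ y\in X\}.$$

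**THEOREM 3.1.** *Run Algorithms 2.1 and 2.2 on a solid $X\subset\mathbb R^n$ of inradius $r$ and a vector field $\Phi\colon\operatorname{int}X\to\mathbb R^n$.*

(i) *Whenever $\xi$ is defined, it is a certificate for $P_\tau$. Its residual is zero if $\tau$ is terminal. If $\tau$ is nonterminal, then*

$$\epsilon_{\rm cert}(\xi)\le\frac2{d_\tau},\tag{7}$$

$$\epsilon_\tau:=\frac2{D_\tau}<r\quad\Longrightarrow\quad\epsilon_{\rm cert}(\xi)\le\frac{\epsilon_\tau}{r-\epsilon_\tau}W_\tau.\tag{8}$$

(ii) *At each nonterminal step $\tau$,*

$$D_\tau\ge\frac1{D(Q_1)}\Big(\frac r{2\chi\rho(Q_{\tau+1})}-1\Big).\tag{9}$$

(iii) *If $\tau$ is nonterminal and*

$$\rho(Q_{\tau+1})\le\frac{r^2}{16\chi D(Q_1)},\tag{10}$$

*then $\xi$ is defined and*

$$\epsilon_{\rm cert}(\xi)\le\frac{16\chi D(Q_1)W_\tau}{r^2}\,\rho(Q_{\tau+1}).\tag{11}$$

*If in addition $\operatorname{Var}_X(\Phi)<\infty$, then*

$$\epsilon_{\rm cert}(\xi)\le\frac{16\chi D(Q_1)\operatorname{Var}_X(\Phi)}{r^2}\,\rho(Q_{\tau+1}).\tag{12}$$

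*For the ellipsoid algorithm, the condition*

$$\exp\Big\{\frac\tau{2n(n+1)}\Big\}\ge\frac{32R^2}{r^2}\tag{13}$$

*guarantees that $\xi$ is defined and, when $\operatorname{Var}_X(\Phi)<\infty$, that*

$$\epsilon_{\rm cert}(\xi)\le\frac{32R^2\operatorname{Var}_X(\Phi)}{r^2}\exp\Big\{-\frac\tau{2n(n+1)}\Big\}.\tag{14}$$

(iv) *If $\tau$ is nonterminal and $\theta:=2\chi\rho(Q_{\tau+1})/r<1$, then $\xi$ is defined and*

$$\epsilon_{\rm cert}(\xi)\le\frac\theta{1-\theta}\,W_\tau.\tag{15}$$

### 3.1. Discussion.

Neither the hypothesis nor the conclusion of (iv) involves $D(Q_1)$. For the ellipsoid algorithm with $0<V=\operatorname{Var}_X(\Phi)<\infty$, relations (3) and (15) give the bound announced in §1. They also show that the residual is at most $\epsilon$ as soon as

$$\tau\ge2n(n+1)\ln\frac{2R(V+\epsilon)}{r\epsilon}.$$

As $\theta\to0$, the constant in (15) cannot be reduced by more than a factor of two in general. Take $n=1$, $X=Q_1=[-r,r]$, $\Phi\equiv1$, $x^1=-r+2s$ with $0<s<r/2$, and $Q_2=[-r,x^1]$. With $\chi=1$ we have $\theta=2s/r$ and $W_1=2(r-s)$. The only certificate is $\xi_1=1$, and its residual is $2s=\theta W_1/(2-\theta)$.

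Since the algorithm is unchanged, so is its cost. In the ellipsoid case, the explicit multipliers of [8, §4.3] produce a certificate in $O(n^3+\tau n^2)$ operations.

## 4. Proofs.

### 4.1. Proof of Proposition 2.1.

Let

$$\lambda=\inf\{a(y)/\ell(y):\ y\in Q,\ \ell(y)<0\}.$$

This is the infimum of a nonempty set of nonnegative numbers, so $0\le\lambda<\infty$. Let $x\in Q$. The inequality $a(x)\le\lambda\ell(x)$ holds by the definition of $\lambda$ if $\ell(x)<0$, and by hypothesis if $\ell(x)=0$.

If $\ell(x)>0$, take any $y\in Q$ with $\ell(y)<0$. Then $\ell$ vanishes at the convex combination of $x$ and $y$ with weights proportional to $1/\ell(x)$ and $-1/\ell(y)$. So $a\le0$ at that point, which says that $a(x)/\ell(x)\le a(y)/\ell(y)$. Taking the infimum over $y$ gives $a(x)\le\lambda\ell(x)$. □

### 4.2. Proof of Proposition 2.2.

Fix $v_0\in Q$. For $k=1,\dots,n$, take a unit vector $u_k$ orthogonal to all $v_i-v_0$ with $i<k$, and put $\omega_k=\operatorname{wid}_Q(u_k)>0$. Maximize and minimize $\langle u_k,\cdot\rangle$ over $Q$. One of the two optimal points, which we call $v_k$, satisfies $|\langle u_k,v_k-v_0\rangle|\ge\omega_k/2$. It is therefore at distance at least $\omega_k/2$ from the affine hull of $v_0,\dots,v_{k-1}$.

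Let $\omega_j$ be the smallest of the $\omega_k$. Because a ball of radius $\rho(Q)$ fits in a cube of side $2\rho(Q)$,

$$(2\rho(Q))^n\ge\operatorname{vol}Q\ge\operatorname{vol}\operatorname{conv}\{v_0,\dots,v_n\}\ge\frac{(\omega_j/2)^n}{n!}\ge\Big(\frac{\omega_j}{2n}\Big)^n .$$

Thus $\omega_j\le4n\rho(Q)$, and $h=u_j/\omega_j$ satisfies (4) with $\chi=2n$.

If $Q=\{v+Bu:\|u\|_2\le1\}$, then $Q$ has width $2$ along each row of $B^{-1}$. By Hadamard's inequality, the longest row has norm at least $|\det B|^{-1/n}=1/\rho(Q)$. Half of this row satisfies (4) with $\chi=1$. □

### 4.3. Proof of Theorem 3.1.

A terminal step is productive and has $e_\tau=0$, so there $\xi$ is a certificate with zero residual. Let $\tau$ be nonterminal. If $d_\tau>0$, then $\xi$ is a certificate by its normalization.

$1^0$. *One inequality and three substitutions.* Put

$$w_t=\max_{x\in X}\ell_t(x),\qquad S=\sum_{t\in I_\tau}\nu_tw_t .$$

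For $t\in I_\tau$ we have $x^t\in X\subseteq Q_1$, so $0\le w_t\le D(Q_1)\|e_t\|_2$; also $w_t\le W_\tau$. Hence

$$0\le S\le D(Q_1)D_\tau,\qquad S\le W_\tau d_\tau.\tag{16}$$

Adding the first inequality of (5) at a point $y$ to the second at a point $z$ gives

$$\langle h,y-z\rangle\le2+\sum_{t=1}^\tau\big[\lambda_t\ell_t(y)+\mu_t\ell_t(z)\big]\qquad\text{for all }y,z\in Q_1.\tag{17}$$

When $y,z\in X$, the terms with $t\notin I_\tau$ are nonpositive and can be dropped. Let $c$ be the center of a ball of radius $r$ contained in $X$.

(A) Take $y=z=x$, an arbitrary point of $Q_1$. This gives $\sum_t\nu_t\langle e_t,x^t-x\rangle\le2$.

(B) Take $y=z=c$. Since $c+re_t/\|e_t\|_2\in X$, we have $\ell_t(c)\le w_t-r\|e_t\|_2$. This gives $S\ge rD_\tau-2$.

(C) Take $y,z=c\pm rh/\|h\|_2$. This gives $S\ge2r\|h\|_2-2\ge2/\theta-2$ by (4), where $\theta=2\chi\rho(Q_{\tau+1})/r$.

$2^0$. *Parts (i), (ii), and (iv).* Dividing (A) by $d_\tau$ gives (7). Together with (16), this shows that

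$$S>0\quad\Longrightarrow\quad d_\tau>0\ \text{ and }\ \epsilon_{\rm cert}(\xi)\le\frac2{d_\tau}\le\frac{2W_\tau}S .$$

If $\epsilon_\tau<r$, then $S\ge2(r-\epsilon_\tau)/\epsilon_\tau>0$ by (B), and (8) follows. If $\theta<1$, then $S\ge2(1-\theta)/\theta>0$ by (C), and (iv) follows. In every case, (16) and (C) give $D(Q_1)D_\tau\ge S/2\ge1/\theta-1$, which is (9).

$3^0$. *Part (iii).* Since $D(Q_1)\ge2r$, condition (10) implies $\theta\le1/16$. By (iv), $\xi$ is defined and

$$\epsilon_{\rm cert}(\xi)\le2\theta W_\tau=\frac{4\chi W_\tau}{r}\rho(Q_{\tau+1})\le\frac{2\chi D(Q_1)W_\tau}{r^2}\rho(Q_{\tau+1}).$$

This implies (11), and $W_\tau\le\operatorname{Var}_X(\Phi)$ then gives (12). For the ellipsoid algorithm, $\chi=1$ and $D(Q_1)=2R$. By (3), condition (13) implies (10), and (12) implies (14). □
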